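# Sparse Packing Beyond the Integrality Gap: Trading Function Evaluations for Approximation Quality

Claude

*Autonomous unpublished manuscript*

## Abstract

Planning under recurring budgets often amounts to maximizing a monotone submodular function of $n$ items subject to $m$ packing constraints, with each item in at most $k$ constraints. Bjorck et al. gave a randomized $\mathcal O(k\log m)$-approximation that uses $\mathcal O(n^2)$ function evaluations. Better ratios are known from rounding a relaxation, but that relaxation has integrality gap at least $2k-1$. We give a family of deterministic algorithms that improves both the ratio and the number of evaluations. For any fixed $\delta>0$ and all large $k$, it achieves ratio $(2+\delta)k$ with $\mathcal O(n\log^2n)$ evaluations, ratio $(4/3+\delta)k$ with $\mathcal O(n^2\log^2 n)$ evaluations, and ratio $(1+\delta)k$ in polynomial time. For small $k$ the same bounds hold up to an additive constant. The method is a local search whose priorities are computed from a fractional solution. Each search either finds a good set or refutes the fractional solution, and logarithmically many searches suffice.

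## Introduction

A conservation agency that releases predators against an invasive species has a separate budget for each resource and each year, and any one release draws on only a few of these budgets. Releases have diminishing returns, and estimating the value of a plan requires simulating a cascade. This setting led (Bjorck et al. 2017) to study submodular maximization under **$k$-column-sparse packing constraints**, with cost measured in function evaluations. Their main theorem gives a randomized $\mathcal O(k\log m)$-approximation with $\mathcal O(n^2)$ evaluations.

Continuous methods give better ratios. The algorithm of (Bansal et al. 2012) achieves $\frac{e^2}{e-1}k+o(k)$. The best published ratio we know of is $\frac{2e}{e-1}k+o(k)\approx3.16k$ (Brubach et al. 2018). Both round a relaxation whose integrality gap is at least $2k-1$ even for linear objectives, so no guarantee measured against that relaxation can have a leading constant below 2.

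Our contributions are 1) **a deterministic $(2+\delta)k$-approximation with a nearly linear number of evaluations**, which improves the theorem of Bjorck et al. in both of its parameters; 2) **a ratio of $(4/3+\delta)k$, below the integrality gap, with a nearly quadratic number of evaluations**; and 3) **a polynomial-time $(1+\delta)k$-approximation**. All three are cases of Theorem 1. The table omits lower-order terms in $k$.

| Algorithm | Ratio | Evaluations | Deterministic |
|---|---|---|---|
| Bansal et al. 2012 | $4.30k$ | polynomial | no |
| Bjorck et al. 2017 | $\mathcal O(k\log m)$ | $\mathcal O(n^2)$ | no |
| Brubach et al. 2018 | $3.16k$ | polynomial | no |
| Theorem 1, $t=1$ | $(2+\delta)k$ | $\mathcal O(n\log^2n)$ | yes |
| Theorem 1, $t=2$ | $(4/3+\delta)k$ | $\mathcal O(n^2\log^2n)$ | yes |
| Theorem 1, large $t$ | $(1+\delta)k$ | $n^{\mathcal O(1/\delta)}$ | yes |

## Problem Formulation

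### Sparse Submodular Packing

Let $U$ be a set of $n\ge2$ items. Let $f:2^U\to\mathbb R_{\ge0}$ be monotone and submodular, given by a value oracle. Let $A\in[0,1]^{m\times n}$ have at most $k$ nonzero entries in each column. Identifying sets with their indicator vectors, the problem SUBSPPACK is

$$\max_{X\subseteq U} f(X)\quad\text{s.t.}\quad AX\le \mathbf 1 .$$

We assume $f(\emptyset)=0$, since a guarantee for $f-f(\emptyset)$ implies the same guarantee for $f$. We write $f(u\mid S)=f(S\cup\{u\})-f(S)$ and $M=\max_u f(\{u\})$, and assume $M>0$. Then $M\le \mathrm{OPT}\le nM$. For a vector $a$ we write $a(S)=\sum_{e\in S}a_e$. Throughout, $\epsilon\in(0,1/100]$ is a fixed rational and

$$\lambda=1+\epsilon,\qquad \theta=1-2\epsilon\le\lambda^{-2},\qquad D=\lceil4/\epsilon^3\rceil .$$

### Offers and Conflicts

An **offer** $e$ is an item together with a claimed value $\omega_e$. The claimed value is any number $M\lambda^{-h}$, with $h\ge0$ an integer, that is at least $\epsilon M/(\lambda n)$. There are $N=\mathcal O(n\log n)$ offers. An offer inherits the column of its item, and $f$ is evaluated on offers through their items.

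The analysis uses a reference set $O$ of offers. Order an optimal solution and compute each item's marginal value over its predecessors. Discard the items whose marginal is below $\epsilon M/n$, and round the other marginals down to claimed values. The resulting set $O$ is feasible. If $O_{<o}$ denotes the predecessors of $o$ in $O$, then

$$f(o\mid O_{<o})\ge\omega_o\quad\forall o\in O,\qquad (1-2\epsilon)\mathrm{OPT}\le\omega(O)\le \mathrm{OPT}. \tag{1}$$

Here the first inequality uses submodularity, and the second uses $\omega(O)\ge(\mathrm{OPT}-\epsilon M)/\lambda$.

The **conflict** between two offers, possibly equal, is

$$K(e,o)=\sum_{i:\,A_{ie}>0,\;A_{io}>0}(A_{ie}+A_{io}).$$

Sparsity enters the analysis only through the following fact. Both propositions of this paper are proved in the appendix.

**Proposition 1** *If $x\ge0$ and $Ax\le\mathbf 1$, then every vector $a\ge0$ satisfies*

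$$\frac12\sum_{e,o}x_ex_oK(e,o)\min\{a_e,a_o\}\le k\sum_ex_ea_e .$$

## A Priority-Based Rounding Scheme

Proposition 1 says that the conflict graph has $k$ edges per vertex, so its average degree can be $2k$. A greedy algorithm may lose a candidate to a single selected neighbor, which costs a factor $2k$. A local search that can replace one selected offer by several does better, because most candidates must then be blocked either twice or by a much more important offer.

The difficulty is that degrees are unbounded and unrelated to values. We therefore give the local search artificial priorities, chosen so that each selected offer can pay for its share of the candidates it blocks. The share depends on the ratio of the two priorities.

**Definition 1** *A $t$-sharing rule of cost $\gamma\in[1,2]$ is a nondecreasing function $g:(0,\infty)\to[0,1]$ such that*

1. *$g(\rho)\le4\rho$ and $g(\rho)+g(1/\rho)\le\gamma$ for all $\rho>0$;*
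2. *if $\rho_1\ge\dots\ge\rho_q>0$ and $\rho_1/t+\rho_2+\dots+\rho_q\ge\theta$, then $\sum_h g(\rho_h)\ge\theta$.*

**Proposition 2** *For each integer $t\ge1$ there is an explicit $t$-sharing rule of cost $\gamma_t$, where*

$$\gamma_1=2,\qquad\gamma_2=\frac43,\qquad\gamma_t=1+\frac{t}{t^2+t-1}\quad(t\ge3).$$

Algorithm 1 computes the priorities, Algorithm 2 runs the local search, and Algorithm 3 supplies the fractional solutions. Theorems 2 and 3 analyze the first two algorithms. Together they give our main result, proved at the end of the next section.

**Theorem 1** *Fix an integer $t\ge1$ and $\delta\in(0,1]$. There is a deterministic polynomial-time algorithm for SUBSPPACK with approximation factor*

$$(\gamma_t+\delta)\max\{k,k_0\},\qquad k_0=t\cdot2^{\mathcal O(1/\delta^2)},$$

*that uses $\mathcal O(n^t\log^2n)$ function evaluations. The constant in the evaluation bound depends only on $t$ and $\delta$.*

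Since $\gamma_t\le1+1/t$, taking $t=\lceil1/\delta\rceil$ gives the factor $(1+2\delta)k$ for all large $k$.

## Algorithms for Sparse Packing

Fix $t$ and the rule $g$ of Proposition 2, and write $\gamma=\gamma_t$. Let $x\ge0$ be a vector on the offers with $Ax\le\mathbf 1$ and $\omega^Tx=v>0$. For a set $Y$ of offers define

$$Q(Y)=\frac12\sum_{e,o\in Y}x_ex_oK(e,o)+\epsilon k\,x(Y).$$

Algorithm 1 splits the support of $x$ into layers $Y_1,Y_2,\dots$, where a larger index means a *higher* layer. Each layer has a price $\psi_j$, and we write $\psi_e=\psi_j$ for $e\in Y_j$. An offer first pays in full for its conflicts with lower layers, which leaves it a residual value $r_e$. Its priority $w_e$ is then lowered until it can afford its share of the conflicts in its own layer. The algorithm does not evaluate $f$.

---
**Algorithm 1** Prioritize($x$)

1. $Z\leftarrow\{e:x_e>0\}$. Set $r_e\leftarrow\omega_e$ and $d_e\leftarrow0$ for $e\in Z$.
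2. **For** $j=1,2,\dots$, while $Z\neq\emptyset$:
   - Choose a nonempty $Y_j\subseteq Z$ minimizing $\sum_{e\in Y_j}x_er_e/Q(Y_j)$. Let $\psi_j$ be the minimum.
   - $Z\leftarrow Z\setminus Y_j$. For $e\in Z$, set $r_e\leftarrow r_e-\psi_j\sum_{o\in Y_j}x_oK(e,o)$.
   - **While** some $e\in Y_j$ has $d_e<D$ and $\psi_j\sum_{o\in Y_j}x_oK(e,o)\,g(\lambda^{d_o-d_e-1})>\gamma r_e$, increase $d_e$ by one.
   - For $e\in Y_j$, set $w_e\leftarrow\lambda^{-d_e}$ and $\tau_e\leftarrow\omega_e+\psi_j\sum_{o\in Y_j}x_oK(e,o)$.
3. Call an offer $e$ in the support of $x$ **active** if $d_e<D$ and $\tau_e\le k\psi_e/\epsilon$.
---

**Theorem 2** *All prices are positive, and the active offers satisfy*

$$\sum_{e\text{ active}}x_e\psi_e\ge(1-6\epsilon)\frac vk. \tag{2}$$

*Each active $e\in Y_j$ satisfies*

$$\epsilon k\psi_e\le r_e\le\omega_e\le\tau_e\le k\psi_e/\epsilon, \tag{3}$$

$$\sum_{o\in Y_1\cup\dots\cup Y_{j-1}}x_o\psi_oK(e,o)=\omega_e-r_e,\qquad \sum_{o\in Y_j}x_o\psi_oK(e,o)\,g\!\left(\frac{w_e}{\lambda w_o}\right)\le\gamma r_e. \tag{4}$$

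**Proof.** We first show that the prices are nondecreasing. When $Y_j$ is chosen, every $Y\subseteq Z\setminus Y_j$ satisfies

$$\sum_{e\in Y\cup Y_j}x_er_e\ge\psi_j\Big(Q(Y)+Q(Y_j)+\sum_{e\in Y,\,o\in Y_j}x_ex_oK(e,o)\Big).$$

Subtract $\sum_{e\in Y_j}x_er_e=\psi_jQ(Y_j)$. It follows that the updated residuals satisfy $\sum_{e\in Y}x_er_e\ge\psi_jQ(Y)$. Hence $0<\psi_1\le\psi_2\le\cdots$.

From now on $r_e$ denotes the final residual, which is its value when the layer of $e$ was chosen. The choice of $Y_j$ gives

$$\sum_{e\in Y}x_er_e\ge\psi_jQ(Y)\qquad\forall\,Y\subseteq Y_j. \tag{5}$$

Taking $Y=\{e\}$ gives $r_e\ge\epsilon k\psi_e$. The rest of (3) and all of (4) follow from the definitions and from the stopping condition of the while loop.

To prove (2), put $\Psi=\sum_ex_e\psi_e$. The identity in (4) holds for inactive offers too. Multiply it by $x_e$ and sum over $e$. Since the prices are nondecreasing, Proposition 1 gives

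$$v=\frac12\sum_{e,o}x_ex_oK(e,o)\min\{\psi_e,\psi_o\}+\epsilon k\Psi\le(1+\epsilon)k\Psi. \tag{6}$$

Proposition 1 also gives $\sum_ex_e\tau_e\le v+2k\Psi\le4k\Psi$. So the offers with $\tau_e>k\psi_e/\epsilon$ contribute at most $4\epsilon\Psi$ to $\Psi$.

It remains to bound the offers with $d_e=D$. Fix a layer $Y_j$. For each increase of a depth $d_e$, multiply the inequality that triggered it by $x_e/\psi_j$. Add all these inequalities. The right-hand sides sum to $\gamma\sum_ex_ed_er_e/\psi_j$, where $d$ now denotes the final depths.

On the left, we bound the coefficient of $x_ex_oK(e,o)$ for an unordered pair $e\ne o$. The difference between the depths of $o$ and $e$ performs a walk on the integers starting at 0.

- A step from $h$ to $h-1$ is an increase for $e$, and contributes $g(\lambda^{h-1})$.
- A step from $h-1$ to $h$ is an increase for $o$, and contributes $g(\lambda^{-h})$.

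Two opposite steps on the same edge therefore contribute at most $g(\lambda^h)+g(\lambda^{-h})\le\gamma$. Matching opposite steps produces $\min\{d_e,d_o\}$ pairs. The unmatched steps form a path leading away from 0, so they contribute at most $\sum_{h\ge1}g(\lambda^{-h})\le4/\epsilon$. For $e=o$ the coefficient is $d_e\,g(1/\lambda)\le\gamma d_e/2$. Thus

$$\gamma\sum_{e\in Y_j}\frac{x_ed_er_e}{\psi_j}\le\frac12\sum_{e,o\in Y_j}x_ex_oK(e,o)\Big(\gamma\min\{d_e,d_o\}+\frac4\epsilon\Big).$$

On the other hand, summing (5) over the sets $\{e\in Y_j:d_e\ge h\}$ for $h=1,\dots,D$ gives

$$\sum_{e\in Y_j}\frac{x_ed_er_e}{\psi_j}\ge\frac12\sum_{e,o\in Y_j}x_ex_oK(e,o)\min\{d_e,d_o\}+\epsilon k\sum_{e\in Y_j}x_ed_e .$$

Combine the two inequalities, and apply Proposition 1 to the indicator of $Y_j$. Since $\gamma\ge1$, we get $\sum_{e\in Y_j}x_ed_e\le4x(Y_j)/\epsilon^2$. Hence the offers of depth $D$ carry at most an $\epsilon$ fraction of $x(Y_j)$, and over all layers they contribute at most $\epsilon\Psi$ to $\Psi$.

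The active offers therefore contribute at least $(1-5\epsilon)\Psi$, and (6) gives (2). ∎

Algorithm 2 builds a feasible set $I$, starting from the highest layer. It also keeps the set $S$ of all offers ever accepted, and measures marginal values against $S$. Because $S$ only grows, a failed test never has to be repeated. An accepted offer whose marginal value is at least $\tau_e$ is *locked* and is never removed.

While layer $j$ is processed, a **move** consists of

- an ordered tuple $C$ of between 1 and $t$ distinct active offers of $Y_j\setminus I$, and
- sets $E_0,E_1,\dots,E_m$ of unlocked offers of $I\cap Y_j$, with $|E_0|\le1$,

such that $(I\setminus(E_0\cup E_i))\cup C$ satisfies constraint $i$ for every $i\ge1$, and

$$w(C)>\lambda\sum_{i=0}^mw(E_i).$$

For an active offer $o$ and an offer $u$ in the final set $I$, define the share

$$s(o,u)=\begin{cases}1&\text{if $u$ is in a higher layer than $o$, or in the same layer and locked,}\\ g\big(w_u/(\lambda w_o)\big)&\text{if $u$ is in the same layer and unlocked,}\\0&\text{if $u$ is in a lower layer.}\end{cases}$$

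Put $\beta(o)=\sum_{u\in I}K(o,u)s(o,u)$.

---
**Algorithm 2** RoundOrCut($x$)

1. Run Algorithm 1. Set $I\leftarrow\emptyset$ and $S\leftarrow\emptyset$.
2. **For** each layer, from highest to lowest, **while** there is a move whose tuple $C=(e_1,\dots,e_q)$ has not been tested:
   - Test whether $f(e_h\mid S\cup\{e_1,\dots,e_{h-1}\})\ge(1-\epsilon)\omega_{e_h}$ for all $h$.
   - If so, record these marginals as $\mu_{e_h}$, and lock each $e_h$ with $\mu_{e_h}\ge\tau_{e_h}$. Set $S\leftarrow S\cup C$ and $I\leftarrow(I\setminus\bigcup_{i\ge0}E_i)\cup C$.
3. Set $\ell_e\leftarrow\epsilon k\psi_e\max\{0,\theta-\beta(e)\}/\omega_e$ for active $e$, and $\ell_e\leftarrow0$ for all other offers.
4. **Return** $I$ and $\ell$.
---

Define

$$\Gamma=1+\frac{2\lambda^D}{\epsilon^3},\qquad k_0=\left\lceil\frac{2(2t+\Gamma/\epsilon)}{\epsilon^2}\right\rceil .$$

**Theorem 3** *Algorithm 2 uses $\mathcal O(n^t\log n)$ function evaluations, and returns a feasible set $I$ and a vector $\ell\in[0,1]^N$. If $k\ge k_0$ and $f(I)<(1-10\epsilon)v/(\gamma k)$, then*

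$$\sum_e\ell_e\omega_ex_e\ge\epsilon^2v\qquad\text{and}\qquad\sum_{o\in O}\ell_o\omega_o\le\frac{\epsilon^2v}2. \tag{7}$$

**Proof.** Every move preserves feasibility. Accepted offers have positive marginal value, so no item is accepted twice. By (3), $\ell\in[0,1]^N$.

Also by (3), the claimed values of the active offers in one layer differ by a factor of at most $\epsilon^{-2}$. Each item therefore has $\mathcal O(1)$ active offers in a layer. If layer $j$ has $n_j$ active offers, then $n_j=\mathcal O(n)$ and $\sum_jn_j\le N$. Each tuple is tested at most once, so the number of evaluations is

$$\mathcal O\Big(\sum_jn_j^t\Big)=\mathcal O(n^{t-1}N)=\mathcal O(n^t\log n).$$

We prove (7) in four steps. In what follows, $S$ and $I$ denote the final sets.

*Step 1: the accepted offers have bounded value.* Telescoping gives $f(S)=\mu(S)$, and submodularity gives $f(I)\ge\mu(I)$. Let $S_j=S\cap Y_j$ and $I_j=I\cap Y_j$.

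An executed move increases the total priority of the current solution by at least $(\epsilon/\lambda)w(C)$. Active offers have priorities in $[\lambda^{1-D},1]$. Hence

$$|I_j|\ge w(I_j)\ge\frac\epsilon\lambda\,w(S_j)\ge\epsilon\lambda^{-D}|S_j| .$$

An offer $e\in S_j\setminus I_j$ is unlocked, so $\mu_e<\tau_e\le k\psi_j/\epsilon$. An offer $e\in I_j$ has $\mu_e\ge(1-\epsilon)\omega_e\ge\epsilon k\psi_j/2$. Thus $\mu(S_j\setminus I_j)\le2\lambda^D\epsilon^{-3}\mu(I_j)$. Summing over the layers gives

$$f(S)\le\Gamma f(I). \tag{8}$$

*Step 2: each selected offer pays for its shares.* For $u\in I$ let

$$c_u=\sum_{o\text{ active}}x_o\psi_oK(o,u)s(o,u).$$

If $u$ is unlocked, (4) gives $c_u\le\omega_u-r_u+\gamma r_u\le\gamma\omega_u\le\gamma\mu_u/(1-\epsilon)$. If $u$ is locked, (4) and the definition of $\tau_u$ give $c_u\le\tau_u\le\mu_u$. Therefore

$$\sum_{o\text{ active}}x_o\psi_o\beta(o)=\sum_{u\in I}c_u\le\frac{\gamma f(I)}{1-\epsilon}\le(1-9\epsilon)\frac vk .$$

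With (2), this proves the first inequality in (7):

$$\sum_e\ell_e\omega_ex_e\ge\epsilon v\big[(1-2\epsilon)(1-6\epsilon)-(1-9\epsilon)\big]\ge\epsilon^2v .$$

*Step 3: most of $O$ keeps its value.* Call $o\in O$ *live* if $f(o\mid S\cup O_{<o})\ge(1-\epsilon)\omega_o$. Consider the differences $f(o\mid O_{<o})-f(o\mid S\cup O_{<o})$ for $o\in O$. They are nonnegative, and their sum is

$$f(O)-f(O\cup S)+f(S)\le f(S).$$

By (1), the difference exceeds $\epsilon\omega_o$ whenever $o$ is not live. So (8) gives

$$\sum_{o\in O\text{ not live}}\omega_o\le\frac{\Gamma f(I)}\epsilon. \tag{9}$$

Live offers are not in $S$. By monotonicity and submodularity, a tuple of live offers listed in the order of $O$ would pass its test at any time. Passing would put it in $S$, so such a tuple is never tested. Consequently, when the loop for a layer ends, no move has such a tuple.

*Step 4: live offers are blocked.* Fix a layer $j$, and let $L$ be its set of live active offers. Let $J$ be the current solution when the loop for layer $j$ ends. Later moves affect only lower layers, so $J$ is the part of $I$ in layers $j$ and higher.

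For each constraint $i$ take a circle of circumference 1. Give the offers $u\in J$ disjoint half-open arcs of lengths $A_{iu}$. Separately give the offers $o\in O$ disjoint half-open arcs of lengths $A_{io}$. Rotate the second arrangement uniformly at random. Two nonempty arcs from different arrangements meet with probability at most the sum of their lengths.

Let $B_i(o)$ be the set of $u\in J$ whose arc meets that of $o$ on circle $i$. Let $B(o)$ be the concatenation of $B_1(o),\dots,B_m(o)$. Sums over $B(o)$ count repetitions. For $o\in L$,

$$\mathbb E\sum_{u\in B(o)}s(o,u)\le\beta(o). \tag{10}$$

The list $B(o)$ is never empty. Otherwise the tuple $(o)$, with all $E_i$ empty, would be a move, contradicting Step 3.

Let the *hub* $h(o)$ be an entry of $B(o)$ with the largest priority. Call $o\in L$ *exposed* if all entries of $B(o)$ are unlocked offers of layer $j$ and

$$w_o>\lambda\Big(w(B(o))-\big(1-\tfrac1t\big)w_{h(o)}\Big). \tag{11}$$

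Suppose that $t$ exposed offers have the same hub $u$. List them as a tuple $C$ in the order of $O$. Set $E_0=\{u\}$ and $E_i=\bigcup_{o\in C}B_i(o)\setminus\{u\}$. On circle $i$, the arcs of $C$ and of $J\setminus(E_0\cup E_i)$ are pairwise disjoint, so these offers together satisfy constraint $i$. Moreover,

$$\sum_{i=0}^mw(E_i)\le w_u+\sum_{o\in C}\big(w(B(o))-w_u\big)=\sum_{o\in C}\Big(w(B(o))-\big(1-\tfrac1t\big)w_u\Big)<\frac{w(C)}\lambda .$$

This is a move, contradicting Step 3. So for every choice of rotations, at most $(t-1)|I_j|$ offers are exposed.

If $o\in L$ is not exposed, then $\sum_{u\in B(o)}s(o,u)\ge\theta$. This is clear if some entry is locked or lies in a higher layer, because that entry has share 1. Otherwise (11) fails. The ratios $w_u/(\lambda w_o)$, in decreasing order, then satisfy $\rho_1/t+\rho_2+\cdots\ge\lambda^{-2}\ge\theta$, and Definition 1 applies.

By (10), we conclude that $\max\{0,\theta-\beta(o)\}\le\Pr[o\text{ is exposed}]$. Summing over all layers and using (3),

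$$\sum_{o\in O\text{ live}}\ell_o\omega_o\le(t-1)\sum_j\epsilon k\psi_j|I_j|\le(t-1)\,\omega(I)\le2tf(I).$$

Add (9), and use $\ell\le1$, $f(I)<v/k$ and $k\ge k_0$. This gives

$$\sum_{o\in O}\ell_o\omega_o\le\Big(2t+\frac\Gamma\epsilon\Big)\frac vk\le\frac{\epsilon^2v}2 .\qquad∎$$

When Algorithm 2 fails to find a good set, (7) separates $x$ from $O$ by a constant margin. Algorithm 3 exploits this margin by always choosing a fractional solution of nearly maximum entropy. For a target $v$ and a list $\mathcal L$ of vectors, define

$$P(v,\mathcal L)=\Big\{p\in\mathbb R^N_{\ge0}:\ \sum_ep_e=1,\quad \sum_eA_{ie}\frac{vp_e}{\omega_e}\le1\ \ \forall i,\quad \ell^Tp\le\frac{\epsilon^2}2\ \ \forall\ell\in\mathcal L\Big\},$$

and let $H(p)=-\sum_ep_e\ln p_e$.

---
**Algorithm 3** SparsePacking

1. Let $X$ be a best singleton. Set $v\leftarrow M$ and $\mathcal L\leftarrow\emptyset$.
2. **While** $v\le nM$ and $P(v,\mathcal L)\ne\emptyset$:
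   - Find $p\in P(v,\mathcal L)$ whose entropy is within $\epsilon^4/50$ of the maximum.
   - Run Algorithm 2 on $x_e=vp_e/\omega_e$, obtaining $I$ and $\ell$.
   - **If** $f(I)\ge(1-10\epsilon)v/(\gamma k)$, let $X$ be the items of $I$ and set $v\leftarrow\lambda v$.
   - **Otherwise** round each entry of $\ell$ down to a multiple of $\epsilon^2/10$, and add the result to $\mathcal L$.
3. **Return** $X$.
---

**Proof of Theorem 1.** Take $\epsilon=1/\lceil100/\delta\rceil$. A $k$-column-sparse matrix is also $k'$-column-sparse for every $k'\ge k$, so we replace $k$ by $\max\{k,k_0\}$. Since $\lambda^D\le e^{\epsilon D}$, we have $k_0=t\cdot2^{\mathcal O(1/\delta^2)}$.

We first bound the number of iterations. The target $v$ increases at most $1+\log_\lambda n$ times, and the polytope only shrinks.

Consider an iteration that adds a rounded vector $\ell$, and let $\hat p$ be the exact entropy maximizer before the addition. Entropy is 1-strongly concave on the simplex in the $\ell_1$ norm, by Pinsker's inequality. So every $q$ in the current polytope satisfies

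$$H(\hat p)-H(q)\ge\tfrac12\|q-\hat p\|_1^2 .$$

In particular, $\|p-\hat p\|_1\le\epsilon^2/5$. Since $\ell\in[0,1]^N$, any two probability vectors satisfy $|\ell^T(q-q')|\le\frac12\|q-q'\|_1$. By (7) and the rounding, $\ell^Tp\ge0.9\epsilon^2$, and hence $\ell^T\hat p\ge0.8\epsilon^2$.

Every $q$ in the next polytope has $\ell^Tq\le0.5\epsilon^2$. It follows that $\|q-\hat p\|_1\ge0.6\epsilon^2$ and $H(q)\le H(\hat p)-\epsilon^4/6$. Entropy lies in $[0,\ln N]$, so at most $1+6\epsilon^{-4}\ln N$ vectors are added.

There are thus $\mathcal O(\log n)$ iterations, and Theorem 3 bounds the total number of evaluations by $\mathcal O(n^t\log^2n)$. The remaining work is polynomial, as shown in the next subsection.

Next we show that $v>\omega(O)$ at termination. If $v>nM$, this follows from (1). Otherwise the polytope is empty. Suppose that $v\le\omega(O)$, and define $p^*_o=\omega_o/\omega(O)$ for $o\in O$ and $p^*_e=0$ elsewhere. The corresponding $x$ is $v/\omega(O)$ times the indicator of $O$, so it satisfies the packing constraints. Each $\ell\in\mathcal L$ was produced at a target $v'\le v$, so (7) gives

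$$\ell^Tp^*\le\frac{\epsilon^2v'}{2\,\omega(O)}\le\frac{\epsilon^2}2 .$$

Hence $p^*$ lies in the polytope, a contradiction.

Throughout the algorithm, $X$ is feasible and $f(X)\ge(1-10\epsilon)v/(\lambda\gamma k)$. At termination, (1) therefore gives

$$\frac{\mathrm{OPT}}{f(X)}\le\frac{(1+\epsilon)\gamma k}{(1-10\epsilon)(1-2\epsilon)}\le(1+15\epsilon)\gamma k\le(\gamma+\delta)k .\qquad∎$$

### Efficient Implementation

The work outside the oracle is polynomial in the input size, with an exponent that does not depend on $k$ or $\epsilon$.

*Layers.* For fixed $\psi\ge0$, the function $\sum_{e\in Y}x_er_e-\psi Q(Y)$ is quadratic in the indicator of $Y$, with nonpositive cross terms. It is minimized by a minimum cut, and the minimum ratio is found by parametric maximum flow (Gallo, Grigoriadis, and Tarjan 1989). The depth loops make at most $DN$ steps in total.

*Moves.* Enumerate $C$ and $E_0$. The sets $E_i$ can then be optimized separately for each constraint. Only sets with at most $t\lambda^D$ members can occur in a move, and active offers have at most $D$ distinct priorities. Among offers of equal priority, it is best to remove those with the largest entries in row $i$. It therefore suffices to enumerate how many offers of each priority are removed, which gives a constant number of candidates per row.

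*Fractional solutions.* The polytope is given explicitly, and the rounding in Algorithm 3 keeps its description of polynomial length. Testing emptiness and maximizing entropy to the required accuracy take polynomial time by the ellipsoid method (Grötschel, Lovász, and Schrijver 1988).

## Related Work

The closest results are the three compared in the introduction. Multiplicative weights solve the continuous relaxation with $\tilde{\mathcal O}(n^2)$ evaluations (Chekuri, Jayram, and Vondrák 2015), so a randomized $\mathcal O(k)$ ratio at that cost was already available. Stopping continuous greedy early can reduce the loss of $e/(e-1)$ in such combinations (Feldman, Naor, and Schwartz 2011), but cannot overcome the integrality gap. A combinatorial algorithm for binary sparse matrices appears in (Azar and Gamzu 2012).

For the special case of weighted $k$-set packing, (Hajiaghayi and Mittal 2026) achieve ratio $(1/4+o(1))k$ and prove it optimal unless $\mathrm{NP}\subseteq\mathrm{BPP}$. Their hardness result applies to SUBSPPACK. For submodular objectives over $k$ matroids, (Singer and Thiery 2026) obtain $k/2+o(k)$. In those problems, an item can be added to a feasible solution by removing at most $k$ others. With arbitrary sizes, one large item can displace arbitrarily many.

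Several ingredients come from earlier work. Exchanging several items around a common hub, under weights different from the objective, follows (Berman 2000). The residual values and the count behind Proposition 1 are modeled on fractional local ratio (Bar-Yehuda et al. 2006), and the layers are a density decomposition in the style of (Fujishige 1980). Peeling is combined with local optimization in (Hendrey and Wood 2019), who obtain a trade-off of similar shape for defective coloring. Recording marginals against all previously accepted items is used in online submodular maximization (Buchbinder, Feldman, and Schwartz 2015). Round-or-cut is due to (Carr et al. 2000), and Hajiaghayi and Mittal use it to pass the integrality gap of set packing. The entropy argument is that of totally corrective boosting (Warmuth, Liao, and Rätsch 2006). What we add is the construction of priorities from a sharing rule, the exchange analysis for arbitrary sizes, and their combination into a separation procedure that tests each tuple once.

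## Conclusions

We have shown that sparse submodular packing has a deterministic $(1+\delta)k$-approximation for large $k$. The ratios $(2+\delta)k$ and $(4/3+\delta)k$ need only nearly linear and nearly quadratic numbers of evaluations, respectively. The results are theoretical: $k_0$ is very large, we claim no better constants for small $k$, and we report no experiments. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, the best leading constant achievable in polynomial time now lies between $1/4$ and $1$. Determining it remains open, as does the optimality of our trade-off.

## Appendix

**Proof of Proposition 1.** By symmetry in $e$ and $o$, the left-hand side equals

$$\sum_ex_e\sum_{i:A_{ie}>0}\ \sum_oA_{io}x_o\min\{a_e,a_o\}.$$

The innermost sum is at most $a_e$, because $Ax\le\mathbf 1$. Each $e$ has at most $k$ rows with $A_{ie}>0$. ∎

**Proof of Proposition 2.** For $t\ne2$, put $a=1-1/t$ and

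$$g(\rho)=\min\Big\{1,\frac\rho{1+a\rho}\Big\}.$$

This function is nondecreasing, is at most $\rho$, and equals 1 exactly when $\rho\ge t$.

For $1\le\rho\le t$ we have $g(\rho)+g(1/\rho)=\frac\rho{1+a\rho}+\frac1{\rho+a}$. The derivative is $(1+a\rho)^{-2}-(\rho+a)^{-2}$, which is nonnegative because $\rho+a\ge1+a\rho$. For $\rho\ge t$ the sum is $1+\frac1{\rho+a}$, which is decreasing. By the symmetry $\rho\leftrightarrow1/\rho$, the maximum is $1+\frac1{t+a}=1+\frac t{t^2+t-1}$. For $t=1$ this equals 2.

The second condition of Definition 1 is immediate if $\rho_1\ge t$. Otherwise,

$$\sum_hg(\rho_h)\ge\frac{\sum_h\rho_h}{1+a\rho_1}\ge\frac{\theta+a\rho_1}{1+a\rho_1}\ge\theta .$$

For $t=2$, use instead

$$g(\rho)=\begin{cases}\frac13\min\{10\rho,1\}&\rho\le4/7,\\ 2/3&4/7<\rho<7/4,\\ 1&\rho\ge7/4.\end{cases}$$

This function is nondecreasing and satisfies $g(\rho)\le4\rho$ and $g(\rho)+g(1/\rho)\le4/3$. Also $g(\rho)\ge\frac13\min\{10\rho,1\}$ for all $\rho$, so any collection of ratios with sum at least $0.1$ contributes at least $1/3$.

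Suppose $\rho_1/2+\rho_2+\dots+\rho_q\ge\theta\ge0.98$. We show that $\sum_hg(\rho_h)\ge1$ in each of four cases.

- If $\rho_1\ge7/4$, then $g(\rho_1)=1$.
- If $4/7<\rho_1<7/4$, then $g(\rho_1)=2/3$. The other ratios sum to at least $0.98-7/8>0.1$, and contribute at least $1/3$.
- If $\rho_1\le4/7$ and $\rho_2\ge0.1$, the first two ratios contribute $1/3$ each. The rest sum to at least $0.98-6/7>0.1$, and contribute at least $1/3$.
- If $\rho_1\le4/7$ and all other ratios are below $0.1$, those others contribute at least $\frac{10}3(0.98-2/7)>1$. ∎
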